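# A Sard-Type Lower Bound for Smooth Algorithms in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— The proximal flow with derivative feedback of Zeng and Chen handles every closed convex term $g$ with a Lipschitz continuous vector field. This paper asks what is lost when Lipschitz continuity is strengthened to $C^k$. We consider autonomous algorithms with $d$ states that have an equilibrium encoding the solution and are $C^k$ jointly in the state and the data. On the problem $\min_{x\in\mathbb R^q}\frac12\|x-p\|^2+g(x)$, the Lipschitz flow reaches accuracy $\epsilon$ in time $O(\log(1/\epsilon))$. Let $1\le\ell=\lfloor d/q\rfloor<k$. For one fixed $g$ and almost every $p\in[0,1]^q$, we prove that the worst case over initial states is $\Omega(\epsilon^{-(k-\ell)})$ for every $C^k$ algorithm whose speed stays below a constant multiple of its initial speed. This class contains all nonexpansive $C^k$ flows. The exponent is optimal in this class up to an additive 5, and exactly optimal when $\ell=1$. Without the speed condition we prove the bound $\Omega(\epsilon^{-(k-\ell+1)/(2d)})$. Hence no $C^\infty$ algorithm in this model has a polynomial rate for this $g$, whatever its number of states.**

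***Index Terms*— Nonsmooth convex optimization, proximal operator, continuous-time algorithm, lower bound, Sard's theorem, distributed optimization.**

## I. Introduction

Proximal operators [2] turn nonsmooth convex problems into ordinary differential equations. For the problem $\min_x f(x)+g(x)$ subject to $Ax=b$, Zeng and Chen [1] proposed the flow

$$\dot x=\mathrm{prox}_g\big[x-\nabla f(x)-A^{\mathrm T}\lambda\big]-x,\qquad \dot\lambda=A(x+\dot x)-b. \tag{1}$$

For twice differentiable convex $f$ and arbitrary closed proper convex $g$, they proved convergence to a Lyapunov stable equilibrium, given solvability and Slater's condition. They call (1) a smooth algorithm, in the sense of Lipschitz continuity. Related flows and their exponential convergence are studied in [3]–[5].

More smoothness is often desirable, for instance for high-order integration or physical implementation, and it can be sought by adding states. The Hadamard parametrization makes $\ell_1$-regularized least squares smooth, but it can raise the Kurdyka–Łojasiewicz exponent from $1/2$ to $3/4$ when strict complementarity fails [6]. Reaction networks implement a smoothed ReLU with polynomial dynamics [7]. Implicit models represent locally Lipschitz maps as fixed points of Lipschitz updates [8].

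These works do not bound the speed of all algorithms of a given smoothness. The implicit function theorem gives a first obstruction: a $C^1$ algorithm has no nondegenerate equilibrium at data where the solution map is not differentiable. For a Lipschitz solution map, however, such data form a null set. This argument also says nothing about the roles of the order of smoothness and the number of states.

This paper finds an obstruction that holds for almost all data and depends on both quantities. Our model consists of autonomous systems that have an equilibrium encoding the solution and are $C^k$ jointly in the state and the data. Let $\ell$ be the number of states per decision variable, rounded down, with $1\le\ell<k$. There are three contributions.

Firstly, we construct one convex $g$ for which every such algorithm has states with error of order $\epsilon$ and speed $O(\epsilon^{k-\ell+1})$. If the speed cannot grow by more than a constant factor, the settling time is $\Omega(\epsilon^{-(k-\ell)})$. A weaker bound holds without this condition, and it excludes polynomial rates for $C^\infty$ algorithms.

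Secondly, for every $g$ we construct $C^k$ algorithms that obey the speed condition and have exponent at most $k-\ell+5$. In this class, and up to an additive constant, each extra derivative therefore costs either one state per variable or one factor $1/\epsilon$ in time.

Finally, we transfer the lower bounds to a consensus problem on which the distributed algorithm of [1] converges exponentially.

The mechanism is the one behind Sard's theorem [9] and Whitney's example of its sharpness [10]. The exchange of smoothness for dimension also recalls Vitushkin's theorem on superpositions [11]. The lower bound uses Yomdin's polynomial approximation method [12], Jacobian extensions [13] (known as deflation in numerical algebra [14]), and a moment argument in the style of local nondeterminism [15]. See [16] for related results on restrictions of rough functions. The algorithms use Assouad's curves [17] and homogeneous domination [18].

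Section II collects these tools. Section III states the model and proves the lower and upper bounds. Section IV treats distributed optimization, and Section V concludes.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $D^l$ for the derivative of order $l$, and $\mathrm{dist}(w,S)$ for the distance from $w$ to $S$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Powers of vectors are taken entrywise. The entrywise rounding of $v$ down to $\delta\mathbb Z$ is $\lfloor v\rfloor_\delta$, and dyadic cubes are half-open. For a closed proper convex $g$, the map $\mathrm{prox}_g(v)=\arg\min_x g(x)+\frac12\|x-v\|^2$ is nonexpansive.

The first three lemmas are known.

*Lemma 2.1:* (i) ([12]) Let $Q$ be a real polynomial of degree at most $s$ on $\mathbb R^m$, and let $\delta>0$. The set $\{Q(y):\|y\|\le1,\ \|\nabla Q(y)\|\le\delta\}$ is covered by $C(m,s)$ intervals of length $\delta$.

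(ii) (Quantifier elimination and the bound on sign conditions, see [19]) Let $\mathcal A\subset\mathbb R^{n}\times\mathbb R^{n'}$ be semialgebraic. There is $C$ such that, for every finite $X\subset\mathbb R^{n'}$ with $|X|\ge2$, there are at most $|X|^C$ distinct sets $\{v\in X:(a,v)\in\mathcal A\}$, $a\in\mathbb R^n$.

*Lemma 2.2 ([17]):* If $n$ is an integer and $1<\alpha<n$, there is $Z:[0,1]\to\mathbb R^n$ with $\|Z(t)-Z(t')\|^\alpha\asymp|t-t'|$.

*Lemma 2.3 (Whitney partition, see [20, Ch. VI]):* Let $S\subset\mathbb R^n$ be nonempty and closed, and let $0<\vartheta\le1/2$. There are points $c_i\notin S$ and a locally finite $C^\infty$ partition of unity $\{\theta_i\}$ on $\mathbb R^n\setminus S$ with the following properties. With $r_i=\mathrm{dist}(c_i,S)$, the function $\theta_i$ is supported within distance $\vartheta r_i$ of $c_i$, and

$$\sum_i\|D^l\theta_i(w)\|\le C(n,l,\vartheta)\,\mathrm{dist}(w,S)^{-l}.$$

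Note that $r_i/2\le\mathrm{dist}(w,S)\le 3r_i/2$ on the support of $\theta_i$. We check smoothness across $S$ as follows.

*Lemma 2.4:* Let $S\subset\mathbb R^n$ be closed with empty interior, and let $H$ be continuous on $\mathbb R^n$ and $C^k$ off $S$. Suppose that for each $w_0\in S$ there is a polynomial map $H_0$ with

$$D^l(H-H_0)(w)=o(\|w-w_0\|^{k-l}),\qquad 0\le l\le k,$$

as $w\to w_0$, $w\notin S$. Then $H$ is $C^k$.

*Proof:* Each $D^lH$ has a limit at every point of $S$ from the dense complement, so it extends continuously. By density, the assumed estimates hold for the extensions at all $w$. For $l<k$ they show that the extension of $D^lH$ is differentiable at $w_0$, with derivative $D^{l+1}H_0(w_0)$. ■

## III. Limits of Smooth Algorithm Design

### A. Problem Description

Consider the following special case of the problem in [1]:

$$\min_{x\in\mathbb R^q}\ \tfrac12\|x-p\|^2+g(x),\qquad p\in P=[0,1]^q, \tag{2}$$

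where $g$ is closed, proper and convex. Its solution is $\Phi(p)=\mathrm{prox}_g(p)$.

*Definition 3.1:* A *$C^k$ algorithm with $d$ states* for (2) is a system

$$\dot z=F(z,p),\qquad x=h(z,p),\qquad z\in\mathbb R^d, \tag{3}$$

where $F$ and $h$ are $C^k$ on $\mathbb R^d\times\mathbb R^q$ and may depend on $g$ in any way. For each $p\in P$, we require that solutions exist for all $t\ge0$ and that there is a *solution equilibrium*, that is, a point $z^*$ with $F(z^*,p)=0$ and $h(z^*,p)=\Phi(p)$.

The *settling time* from a bounded set $U\subset\mathbb R^d$ is

$$T(\epsilon;p,U)=\inf\{T\ge0:\ \|x(t)-\Phi(p)\|\le\epsilon\ \text{ for all } t\ge T,\ z(0)\in U\}.$$

The algorithm is *speed-bounded* if, for each $p\in P$ and each bounded $U$, there is $M$ such that $\|\dot z(t)\|\le M\|\dot z(0)\|$ for all $t\ge0$ and $z(0)\in U$.

On problem (2), flow (1) reads $\dot x=\Phi(p)-x$. It is Lipschitz in $(x,p)$, has $q$ states, is speed-bounded, and has settling time $O(\log(1/\epsilon))$.

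*Remark 3.1:* A flow that is nonexpansive in some norm is speed-bounded, as one sees by comparing a trajectory with its time shifts. Examples are gradient flows of convex functions and saddle flows of convex-concave functions. ♦

*Remark 3.2:* Joint smoothness in $(z,p)$ is automatic if the algorithm passes its state and values of the gradient $\nabla f(x)=x-p$ through fixed $C^k$ maps. Without this requirement, the solution could be written into the vector field. The existence of an equilibrium is part of the guarantee in [1]. It excludes schemes that run an unbounded clock and output ever finer mollifications of $\Phi$. ♦

### B. A Hard Objective Function

Let $\Lambda(t)=\max\{0,1-|t|\}$, and let $\xi_{ijl}$ be independent and uniform on $[-1,1]$. Define

$$\phi_i(t)=\frac t2+\sum_{j\ge1}\frac{2^{-j}}{16j^2}\sum_{l\in\mathbb Z}\xi_{ijl}\,\Lambda(2^jt-l),\qquad i=1,\dots,q. \tag{4}$$

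The $j$th term has Lipschitz constant at most $1/(8j^2)$. Hence all difference quotients of $\phi_i$ lie in $[1/4,3/4]$. Put $g(x)=\sum_ig_i(x_i)$, where $g_i'=\phi_i^{-1}-\mathrm{id}$. The difference quotients of $g_i'$ lie in $[1/3,3]$, so $g$ is convex, and

$$\Phi(p)=(\phi_1(p_1),\dots,\phi_q(p_q)).$$

This $g$ is even strongly convex with a Lipschitz gradient. The difficulty will come from the irregularity of its second derivative.

The next lemma says that $\Phi(p)$ is rarely a near-critical value of a polynomial family.

*Lemma 3.1:* With probability one, the following holds for all integers $m\ge0$ and $s,K\ge1$ and all sufficiently large $J$. Let $\delta=2^{-J}$, and let $Q:\mathbb R^m\times\mathbb R^q\to\mathbb R^q$ be any polynomial map of degree at most $s$. Then at most $J^{4q+1}$ points $p\in P\cap\delta\mathbb Z^q$ admit a $y$ with

$$\|y\|\le1,\qquad \|Q(y,p)-\Phi(p)\|\le K\delta,\qquad \|D_yQ(y,p)\|\le K\delta. \tag{5}$$

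*Proof:* Fix $m,s,K$. Let $Y(Q)$ be the set of pairs $(p,v)\in(P\times[-1,1]^q)\cap\delta\mathbb Z^{2q}$ for which some $y$ satisfies

$$\|y\|\le1,\qquad \|Q(y,p)-v\|\le(K+q)\delta,\qquad \|D_yQ(y,p)\|\le K\delta .$$

These sets are not random. By Lemma 2.1(i), applied to each component of $Q$, each $p$ occurs in at most $C$ pairs of $Y(Q)$. By Lemma 2.1(ii), with $\delta$ and the coefficients of $Q$ as parameters, there are at most $2^{CJ}$ distinct sets $Y(Q)$.

Condition (5) implies $(p,\lfloor\Phi(p)\rfloor_\delta)\in Y(Q)$. Fix one of the sets $Y(Q)$, and let $X$ be the number of grid points $p$ with this last property. We bound the $J$th moment of $X$.

Fix $i$ and grid points $t_1\le\dots\le t_J$ in $[0,1]$. For each $a\ge2$ with $\Delta_a=t_a-t_{a-1}>0$, choose $j$ with $\Delta_a/4<2^{-j}\le\Delta_a/2$, so that $1\le j\le J+1$. Select the hat function of level $j$ whose center is nearest to $t_a$. It is at least $1/2$ at $t_a$ and vanishes at $t_1,\dots,t_{a-1}$. In particular, the selected hats are distinct.

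Condition on all unselected coefficients, and reveal the selected ones in order. At step $a$, the value $\phi_i(t_a)$ is conditionally uniform on an interval of length at least $c\Delta_a/J^2$. Thus, for any $v_1,\dots,v_J$,

$$\mathbb P\big(\lfloor\phi_i(t_a)\rfloor_\delta=v_a\ \text{for all } a\big)\le\prod_{a=2}^J\frac{CJ^2\delta}{\Delta_a+\delta}.$$

The sum of these bounds over all $J$-tuples of grid points, in any order, is at most $J!\,2^{J+1}(CJ^3)^J\le(CJ^4)^J$.

The functions $\phi_1,\dots,\phi_q$ are independent, and each $p$ has at most $C$ admissible values $v$. Hence $\mathbb E X^J\le(CJ^{4q})^J$, and Markov's inequality gives

$$\mathbb P(X>J^{4q+1})\le(C/J)^J .$$

Since $\sum_J2^{CJ}(C/J)^J<\infty$, a union bound and the Borel–Cantelli lemma prove the claim for this $m,s,K$. There are countably many such triples. ■

Fix a realization of (4) for which Lemma 3.1 holds, and call the resulting function $g^\circ$. Until the end of Section III-C, $\Phi=\mathrm{prox}_{g^\circ}$. This map has the following Sard property, in which $H$ is allowed to depend on $\Phi$.

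*Lemma 3.2:* Let $O\subset\mathbb R^m\times\mathbb R^q$ be open, and let $H:O\to\mathbb R^q$ be $C^s$, where $s\ge2$ and $sq>m$. Then the projection onto $p$ of

$$\Sigma=\{(y,p)\in O:\ p\in P,\ H(y,p)=\Phi(p),\ D_yH(y,p)=0\}$$

has Lebesgue measure zero.

*Proof:* We may replace $\Sigma$ by its intersection with a compact subset of $O$. Let $r=2^{-j}$ be small, put $\delta=r^s$, and let $\mathcal N(r)$ be the number of dyadic cubes of side $r$ that meet $\Sigma$.

Take one such cube and a point $(y_0,p_0)$ of $\Sigma$ in it. Let $H_0$ be the Taylor polynomial of $H$ of degree $s-1$ at this point. Within distance $Cr$ of the point,

$$\|H-H_0\|\le Cr^s,\qquad \|D(H-H_0)\|\le Cr^{s-1}.$$

Put $Q(y',p)=H_0(y_0+\sqrt m\,ry',p)$. The maps $\Phi$, $H$ and $DH$ are locally Lipschitz. Therefore, for every point $(y,p)$ of $\Sigma$ in the cube, the grid point $\lfloor p\rfloor_\delta$ satisfies (5), with $K$ independent of $r$ and of the cube. By Lemma 3.1, all these $p$ lie in at most $(sj)^{4q+1}$ dyadic cubes of side $r^s$.

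Subdividing also in the $y$ directions gives

$$\mathcal N(r^s)\le\mathcal N(r)\,(sj)^{4q+1}\,r^{-(s-1)m}.$$

So $a(j)=r^m\mathcal N(r)$ satisfies $a(sj)\le(sj)^{4q+1}a(j)$. Along the sequence $j=j_0s^n$ we obtain $a(j)\le2^{O(n^2)}=2^{o(j)}$. The outer measure of the projection is at most

$$\mathcal N(r)\,(sj)^{4q+1}r^{sq}\le2^{o(j)}\,2^{-j(sq-m)},$$

which tends to zero. ■

### C. Lower Bound Analysis

Let $G$ be a map on $\mathbb R^d$ with $G(z^*)=0$. Call $v$ an *$n$-flat direction* of $G$ at $z^*$ if there is a $C^1$ arc $\gamma$ with

$$\gamma(0)=z^*,\qquad \gamma'(0)=v,\qquad G(\gamma(\tau))=O(\tau^n).$$

The next lemma trades one derivative for one order of flatness.

*Lemma 3.3:* Let $G$ be $C^2$, with $G(z^*)=0$ and $\operatorname{rank}DG(z^*)=\rho$. Let $G^+$ consist of the components of $G$ and all minors of $DG$ of order $\rho+1$. Then $G^+(z^*)=0$, and for $n\ge2$ every $n$-flat direction of $G^+$ at $z^*$ is an $(n+1)$-flat direction of $G$.

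*Proof:* The first claim follows from the definition of rank. Let $G_1$ consist of $\rho$ components of $G$ whose gradients at $z^*$ are independent. Using $G_1$ as part of a coordinate system gives a local $C^1$ retraction $\Pi$ onto $\{G_1=0\}$ with $\|\Pi(z)-z\|\le C\|G_1(z)\|$. If $\rho=0$, take $\Pi=\mathrm{id}$.

Suppose $G^+(\gamma(\tau))=O(\tau^n)$, and put $\tilde\gamma=\Pi\circ\gamma$. Then $\tilde\gamma-\gamma=O(\tau^n)$. Hence $\tilde\gamma'(0)=\gamma'(0)$ and $G^+(\tilde\gamma(\tau))=O(\tau^n)$.

Along $\tilde\gamma$, one minor of $DG_1$ of order $\rho$ is bounded away from zero, while all minors of $DG$ of order $\rho+1$ are $O(\tau^n)$. By the Schur complement formula, every row of $DG$ is within $O(\tau^n)$ of the row space of $DG_1$. That row space annihilates $\tilde\gamma'$, because $G_1\circ\tilde\gamma=0$. Thus $(G\circ\tilde\gamma)'=O(\tau^n)$, and integration gives $G(\tilde\gamma(\tau))=O(\tau^{n+1})$. ■

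We can now state the main result.

*Theorem 3.1:* Let $1\le\ell=\lfloor d/q\rfloor<k$, and consider any $C^k$ algorithm with $d$ states for (2) with $g=g^\circ$. For almost every $p\in P$, every solution equilibrium $z^*$ and every bounded neighborhood $U$ of $z^*$, there are $c,C>0$ such that the following hold for all small $\tau,\epsilon>0$.

(i) There is a $C^1$ arc $\gamma$ with $\gamma(0)=z^*$ and

$$\|h(\gamma(\tau),p)-\Phi(p)\|\ge c\tau,\qquad \|F(\gamma(\tau),p)\|\le C\tau^{k-\ell+1}. \tag{6}$$

(ii) If the algorithm is speed-bounded, then $T(\epsilon;p,U)\ge c\,\epsilon^{-(k-\ell)}$.

(iii) In all cases, $T(\epsilon;p,U)\ge c\,\epsilon^{-(k-\ell+1)/(2d)}$.

*Proof:* (i) Put $s=\ell+1$ and $n=k-\ell+1$. Then $2\le s\le k$, $sq>d$ and $n\ge2$.

Given $p$ and $z^*$, apply the operation $G\mapsto G^+$ to $F(\cdot,p)$ a total of $k-s$ times, differentiating in $z$ only. The result is a map $G(z,p)$ that is jointly $C^s$ and vanishes at $(z^*,p)$. It depends on $(z^*,p)$ only through the sequence of ranks, so it belongs to a fixed finite list of maps.

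Every $v\in\ker D_zG(z^*,p)$ is 2-flat for $G(\cdot,p)$, along a straight line. By Lemma 3.3, it is $n$-flat for $F(\cdot,p)$. Hence (6) holds unless

$$\ker D_zG(z^*,p)\subset\ker D_zh(z^*,p). \tag{7}$$

Suppose (7) holds. Let $G_1$ be a maximal set of components of $G$ whose $z$-gradients at $(z^*,p)$ are independent, so that $D_zG_1$ and $D_zG$ have the same kernel there. There are finitely many possible maps $G_1$.

For each of them, consider the set where $G_1=0$ and $D_zG_1$ has full row rank. By the implicit function theorem, it is covered by countably many $C^s$ charts $(y,p)\mapsto(\chi(y,p),p)$, with $y\in\mathbb R^m$ and $m\le d$. Fix these charts once and for all.

In a chart containing $(z^*,p)$, put $H(y,p)=h(\chi(y,p),p)$. The range of $D_y\chi$ lies in $\ker D_zG_1$. So (7) gives $D_yH=0$ at the corresponding point, where also $H=\Phi(p)$. By Lemma 3.2, $p$ lies in a null set determined by the chart. Thus (7) can occur only for $p$ in a countable union of null sets.

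For the remaining parts, note that $h$ is locally Lipschitz. By (6), there is $c_0>0$ such that the output error exceeds $c_0\tau$ at every state within distance $c_0\tau$ of $\gamma(\tau)$. Take $\tau=\epsilon/c_0$. For small $\epsilon$ this ball lies in $U$, and it suffices to find a trajectory that stays in it for the claimed time.

(ii) The trajectory starting at $\gamma(\tau)$ has speed at most $MC\tau^n$. It stays in the ball for time at least $c\tau^{1-n}$.

(iii) Let $B=D_zF(\gamma(\tau),p)$ and $T\ge1$. There is a linear operator $\mathcal S$ on $C([0,T];\mathbb R^d)$ such that $w=\mathcal Su$ solves $\dot w=Bw+u$, and

$$\|\mathcal S\|\le CT^d,$$

with $C$ independent of $\tau$ and $T$. To construct it, put $B$ in complex Schur form and solve the $d$ scalar equations one at a time, starting with the last. Integrate forward from time $0$ if the eigenvalue has nonpositive real part, and backward from time $T$ otherwise. Each integration has norm at most $T$, and the off-diagonal entries are bounded. Finally, return to the original coordinates and take the real part.

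Choose $T$ by $T^d=\mu\tau^{-n/2}$, where $\mu>0$ is a small constant, and consider

$$w\mapsto\mathcal S\big[F(\gamma(\tau)+w,p)-Bw\big].$$

By (6), the image of $0$ has norm at most $C_1\mu\tau^{n/2}$. Since $F$ is $C^2$, the Lipschitz constant of this map on the ball of radius $2C_1\mu\tau^{n/2}$ is at most $CT^d\mu\tau^{n/2}=C\mu^2$. For small $\mu$, the map has a fixed point $w$ in that ball. Then $\gamma(\tau)+w(t)$ solves (3) on $[0,T]$. Since $n\ge2$, we have $\|w\|\le c_0\tau$ for small $\mu$. ■

*Corollary 3.1:* Consider any $C^\infty$ algorithm for (2) with $g=g^\circ$. For almost every $p\in P$, every bounded neighborhood $U$ of a solution equilibrium and every $\beta>0$, we have $\epsilon^\beta T(\epsilon;p,U)\to\infty$ as $\epsilon\to0$.

*Proof:* Add constant states if $d<q$, and apply Theorem 3.1(iii) for every $k>\ell$. ■

### D. Algorithms That Nearly Attain the Bounds

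To profit from extra states, we store $p$ as a point $Z(p)$ on a product of Assouad's curves. As in Whitney's example, a Lipschitz function of $p$ becomes a very flat function of $Z(p)$. The next lemma provides a decoder $\pi$ and an error signal $E$ with a smooth power.

*Lemma 3.4:* Let $\alpha>1$, let $Z:P\to\mathbb R^m$ satisfy $\|Z(p)-Z(p')\|^\alpha\asymp\|p-p'\|$, and put $\Gamma=Z(P)$. Let $\varphi:P\to\mathbb R^q$ be Lipschitz, and let $N\ge1$ be an integer with $N-1+\alpha>k$. For each $\eta\in(0,1/2]$ there are $C^1$ maps $\pi:\mathbb R^m\to\mathbb R^q$ and $E:\mathbb R^m\times\mathbb R^q\to\mathbb R^q$ such that $E^N$ is $C^k$ and

$$\|E(\zeta,y)-(y-\pi(\zeta))\|\le\eta\|y-\pi(\zeta)\|, \tag{8}$$

$$\|\pi(\zeta)-\varphi(p)\|\le C\|\zeta-Z(p)\|^\alpha,\qquad \|D\pi(\zeta)\|\le C\,\mathrm{dist}(\zeta,\Gamma)^{\alpha-1} \tag{9}$$

for all $\zeta$, $y$ and $p\in P$. The constant $C$ does not depend on $\eta$.

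*Proof:* For $\mu\in(0,1]$, put $w_p=(Z(p),\mu\varphi(p))$, $S=\{w_p:p\in P\}$ and $\varrho=\mathrm{dist}(\cdot,S)$. Apply Lemma 2.3 with $\vartheta=1/2$, and let $w_{p_i}$ be a point of $S$ nearest to $c_i$. Define $\psi(w_p)=\varphi(p)$ on $S$ and $\psi=\sum_i\theta_i\varphi(p_i)$ off $S$.

For $w$ in the support of $\theta_i$ and any $p$, we have $\|w_{p_i}-w_p\|\le4\|w-w_p\|$. Since $\varphi$ is bounded and Lipschitz, and $\sum_iD^l\theta_i=0$ for $l\ge1$, it follows that

$$\|\psi(w)-\varphi(p)\|\le C\min\{1,\|w-w_p\|^\alpha\},\qquad \|D^l\psi\|\le C_l\min\{1,\varrho^\alpha\}\varrho^{-l}\quad(l\ge1). \tag{10}$$

The constants do not depend on $\mu$. By Lemma 2.4, $\psi$ is $C^1$, with $D\psi=0$ on $S$ and $\|D\psi\|\le C$ everywhere.

Choose $\mu$ so that $y\mapsto\psi(\zeta,\mu y)$ is an $\eta$-contraction. Let $\pi(\zeta)$ be its fixed point, and put $E(\zeta,y)=y-\psi(\zeta,\mu y)$. Then (8) holds, and

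$$\|\pi(\zeta)-\varphi(p)\|\le2\|\psi(\zeta,\mu\varphi(p))-\varphi(p)\|\le C\min\{1,\|\zeta-Z(p)\|^\alpha\}.$$

In particular, $\varrho(\zeta,\mu\pi(\zeta))\le C\,\mathrm{dist}(\zeta,\Gamma)$. The implicit function theorem and (10) now give the bound on $D\pi$.

It remains to check the smoothness of $E^N$. Let $w=(\zeta,\mu y)\notin S$ be at a small distance $t$ from $w_p$, and let $w_{p'}$ be a point of $S$ nearest to $w$. For $0\le l\le k$, the Leibniz rule and (10) give

$$D^l\big[E^N-(y-\varphi(p'))^N\big]=O(\varrho^{N-1+\alpha-l}).$$

Also $y-\varphi(p)=O(t)$ and $\varphi(p')-\varphi(p)=O(t^\alpha)$, so

$$D^l\big[(y-\varphi(p'))^N-(y-\varphi(p))^N\big]=O(t^{N-1+\alpha-l}).$$

Since $\varrho\le t$, both bounds are $o(t^{k-l})$, and Lemma 2.4 applies. ■

*Theorem 3.2:* Let $g$ be any closed proper convex function on $\mathbb R^q$, and let $k\ge1$. Problem (2) has the following $C^k$ algorithms.

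(i) For every $\beta>k-1$, there is a speed-bounded algorithm with $q$ states and $T=O(\epsilon^{-\beta})$.

(ii) For every integer $\ell\ge4$, there is a speed-bounded algorithm with $\ell q$ states and $T=O(\epsilon^{-N})$, where $N$ is the least positive odd integer with $N\ge k-\ell+4$.

(iii) For every integer $\ell\ge2$, there is an algorithm with $\ell q$ states and $T=O(\epsilon^{-\nu})$, where $\nu=2\lceil k/(2\ell-2)\rceil$. It need not be speed-bounded.

Each algorithm has a globally asymptotically stable equilibrium for every $p\in P$. For each bounded $U$, the time bounds are uniform in $p\in P$.

*Proof:* Throughout, $a=x-\Phi(p)$, and the output $x$ is part of the state.

(i) Let $S=\{(x,p):a=0\}\subset\mathbb R^{2q}$ and $\varrho=\mathrm{dist}(\cdot,S)$. The map $a$ is $\sqrt2$-Lipschitz, and $\varrho\le\|a\|\le\sqrt2\varrho$. Using Lemma 2.3, define $E_0=\sum_i\theta_i\,a(c_i)$ off $S$ and $E_0=0$ on $S$. Then

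$$\|E_0-a\|\le3\vartheta\|a\|,\qquad \|D^lE_0\|\le C\varrho^{1-l}. \tag{11}$$

Take $\vartheta\le1/6$ and

$$\dot x=-\|E_0\|^\beta E_0 .$$

The $l$th derivative of the right side is $O(\varrho^{\beta+1-l})$, so it is $C^k$ by Lemma 2.4. Moreover, $\frac{\mathrm d}{\mathrm dt}\|a\|\le-c\|a\|^{\beta+1}$ and $\|\dot x\|\asymp\|a\|^{\beta+1}$. These two relations give all the claims.

(ii) *Construction.* Put $\alpha=\ell-5/2$, so that $\alpha N\ge N-1+\alpha>k$. Lemma 2.2, applied to each coordinate, gives a map $Z:P\to\mathbb R^{(\ell-2)q}$ as in Lemma 3.4. Let $(\pi,E)$ and $(\tilde\pi,\tilde E)$ be given by that lemma for $\varphi=\mathrm{id}$ and $\varphi=\Phi$, respectively.

For $u\in\mathbb R^q$, let $\sigma(u)$ have entries $\mathrm{sign}(u_i)|u_i|^\alpha$. With $\Pi_P$ the projection onto $P$, put

$$\hat p(\zeta,u)=\pi(\zeta)+\sigma(u),\qquad v(\zeta,u)=Z(\Pi_P\,\hat p(\zeta,u))-\zeta .$$

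Apply Lemma 2.3 to $S=\Gamma\times\{0\}$. Define $G=\sum_i\theta_i\,r_i^{\alpha N-1}v(c_i)$ off $S$ and $G=0$ on $S$. The algorithm is

$$\dot u=E(\zeta,p)^N-\sigma(u)^N, \tag{12a}$$

$$\dot\zeta=\kappa\,G(\zeta,u), \tag{12b}$$

$$\dot x=-\tilde E(\zeta,x)^N. \tag{12c}$$

Here $u$ measures the mismatch between $p$ and the stored value, $\zeta$ moves toward the corrected code, and $x$ follows the decoded solution. We choose the small constants $\vartheta$, $\kappa$, $\eta$ in this order. The constants in (13)–(16) do not depend on them.

*Estimates.* Write

$$e=\zeta-Z(p),\quad R=\|(e,u)\|,\quad r=\mathrm{dist}((\zeta,u),S)\le R,\quad y=p-\pi(\zeta),\quad \xi=p-\hat p=y-\sigma(u).$$

By (9) and the defining property of $Z$,

$$\|y\|\le C\|e\|^\alpha,\qquad \|v\|\le Cr,\qquad \|v+e\|\le C\|\xi\|^{1/\alpha}. \tag{13}$$

Hence $D^lG=O(r^{\alpha N-l})$. By Lemmas 2.4 and 3.4, system (12) is $C^k$.

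Since $\|D\hat p\|\le Cr^{\alpha-1}$, we have $\|v(c_i)-v\|\le C\vartheta^{1/\alpha}r$ on the support of $\theta_i$. Therefore, for some scalar $\omega\asymp r^{\alpha N-1}$,

$$\|G+\omega e\|\le CR^{\alpha N-1}\big(\|\xi\|^{1/\alpha}+\vartheta^{1/\alpha}R\big). \tag{14}$$

From (13), $\sigma(u)=y-\xi$ and $\|u\|\le r$, we also obtain

$$R\le C\big(\|e\|+\|\xi\|^{1/\alpha}\big),\qquad R\le C\big(r+\|\xi\|^{1/\alpha}\big),\qquad \|\xi\|\le CR^\alpha. \tag{15}$$

*Convergence of $(\zeta,u)$.* Define

$$V=\frac{\|e\|^{\alpha+1}}{\alpha+1}+\sum_{i=1}^q\Big(\frac{|u_i|^{\alpha+1}}{\alpha+1}+\frac{\alpha|y_i|^{(\alpha+1)/\alpha}}{\alpha+1}-u_iy_i\Big).$$

The sum is nonnegative by Young's inequality. It is also at least $c\|u\|^{\alpha+1}-C\|u\|\|e\|^\alpha$. Hence $V\asymp R^{\alpha+1}$. Since $\sigma^{-1}$ is Hölder continuous with exponent $1/\alpha$,

$$\nabla_uV=-\xi,\qquad \big\|\nabla_\zeta V-\|e\|^{\alpha-1}e\big\|\le CR^{\alpha-1}\|\xi\|^{1/\alpha}.$$

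As $N$ is odd, $\xi^{\mathrm T}(y^N-\sigma(u)^N)\ge c\|\xi\|^{N+1}$. By (8), $\|E^N-y^N\|\le C\eta R^{\alpha N}$. With $\rho=\alpha(N+1)$, these estimates and (14) give

$$\dot V\le-c\|\xi\|^{N+1}+\kappa\Big[-c\,r^{\alpha N-1}\|e\|^{\alpha+1}+CR^{\rho-1}\big(\|\xi\|^{1/\alpha}+\vartheta^{1/\alpha}R\big)\Big]+C\eta R^\rho. \tag{16}$$

Suppose first that $\|\xi\|\le\vartheta R^\alpha$. For small $\vartheta$, (15) gives $r\ge cR$ and $\|e\|\ge cR$, so the bracket is at most $-cR^\rho$. Fix such a $\vartheta$.

If instead $\|\xi\|>\vartheta R^\alpha$, the first term of (16) is at most $-c\vartheta^{N+1}R^\rho$ and the bracket is at most $CR^\rho$. Choosing $\kappa$ and then $\eta$ small gives $\dot V\le-cR^\rho$ in both cases. Consequently,

$$R(t)\le C\min\{R(0),\,t^{-1/(\alpha N-1)}\},\qquad \|(\dot\zeta,\dot u)\|\asymp R^{\alpha N}. \tag{17}$$

The lower bound on the speed follows from $\dot V\le-cR^\rho$ and $\|\nabla V\|\le CR^\alpha$.

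*Convergence of $x$.* By (8) and (9), $\|\tilde E-a\|\le\eta\|a\|+CR^\alpha$. For small $\eta$ there is thus $C_1$ such that

$$\tfrac{\mathrm d}{\mathrm dt}\|a\|\le-c\|a\|^N\quad\text{whenever } \|a\|>C_1R^\alpha. \tag{18}$$

Relations (17) and (18) show that $R^\alpha+\|a\|$ never exceeds a constant multiple of its initial value. They also show that the total speed is comparable to $(R^\alpha+\|a\|)^N$. So the equilibrium is stable and the algorithm is speed-bounded.

After time $O(\epsilon^{-(N-1/\alpha)})$ we have $C_1R^\alpha\le\epsilon$ permanently. After a further time $O(\epsilon^{-(N-1)}+\log(1/\epsilon))$, (18) gives $\|a\|\le\epsilon$ permanently.

(iii) Put $n=\ell-1$ and $m_i=1+(i-1)\nu$. All $m_i$ are odd, and $m=m_{n+1}>k$. With $E_0$ from (11), consider

$$\dot x=-z_1^{1+\nu},\qquad \dot z_i=K_i\big(z_{i+1}-z_1^{m_{i+1}}\big),\quad 1\le i\le n, \tag{19}$$

where $z_1,\dots,z_n\in\mathbb R^q$ and $z_{n+1}$ stands for $E_0^m$. This system is $C^k$ by Lemma 2.4.

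First replace $E_0$ by $a$. The $q$ coordinates then decouple, so consider one of them. Put $w_i=z_i^{1/m_i}$ for $i\le n$ and $w_{n+1}=a$. Let $\Sigma_j$ be the system for $(z_j,\dots,z_n,a)$ obtained by replacing $z_1$ with $w_j$ on the right sides of (19).

For $\Sigma_{n+1}$, which is $\dot a=-a^{1+\nu}$, take $V_{n+1}=a^{2m}$. Going down in $j$, put $V_j=V_{j+1}+W_j$, where

$$W_j=\frac{m_j}{2m}w_j^{2m}-z_jw_{j+1}^{2m-m_j}+\frac{2m-m_j}{2m}w_{j+1}^{2m}.$$

The function $W_j$ is $C^1$ in the states. By Young's inequality it is nonnegative and vanishes exactly where $w_j=w_{j+1}$, so its gradient vanishes there too. Along $\Sigma_j$,

$$\dot V_j=-K_j\big(w_j^{2m-m_j}-w_{j+1}^{2m-m_j}\big)\big(w_j^{m_{j+1}}-w_{j+1}^{m_{j+1}}\big)+B_j.$$

Here $B_j$ is continuous, independent of $K_j$, and homogeneous of degree $2m+\nu$ in $(w_j,\dots,w_{n+1})$. Where $w_j=w_{j+1}$, it equals the derivative of $V_{j+1}$ along $\Sigma_{j+1}$, which is negative definite by induction. Elsewhere the first term is negative. By compactness of the unit sphere, $\dot V_j$ is negative definite for large $K_j$.

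Sum $V_1$ over the $q$ coordinates. This gives $V\asymp\|w\|^{2m}$ with $\dot V\le-c\|w\|^{2m+\nu}$. By (11), restoring $E_0$ adds at most $C\vartheta\|w\|^{2m+\nu}$ to $\dot V$. For small $\vartheta$ we obtain global asymptotic stability and $\|a(t)\|\le Ct^{-1/\nu}$. ■

Let $\beta^*(k,d,q)$ be the infimum of the exponents $\beta$ with the following property. For every closed proper convex $g$, problem (2) has a speed-bounded $C^k$ algorithm with $d$ states such that $T(\epsilon;p,U)=O(\epsilon^{-\beta})$ for all $p\in P$ and all bounded $U$.

*Corollary 3.2:* If $1\le\ell=\lfloor d/q\rfloor<k$, then

$$k-\ell\ \le\ \beta^*(k,d,q)\ \le\ \min\{k-1,\ k-\ell+5\}.$$

*Proof:* The lower bound is Theorem 3.1(ii). The upper bound follows from Theorem 3.2(i) and (ii), with unused states kept constant. For $\ell\le3$ the minimum is $k-1$. ■

*Remark 3.3:* The speed condition cannot be removed from Theorem 3.1(ii). For $k=8$ and $\ell=3$, Theorem 3.2(iii) gives exponent $4<k-\ell$. When $q=1$ and $k\ge2d\ge4$, Theorems 3.1(iii) and 3.2(iii) place the optimal exponent without the speed condition between $k/(4d)$ and $3k/d$. The algorithms of Theorem 3.2 are tailored to $g$. They serve to show sharpness, and we make no claim about their practical efficiency. ♦

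## IV. Application to Distributed Optimization

Consider $n$ agents on a connected undirected graph with Laplacian $L_n$, and put $L=L_n\otimes I_q$. Fix offsets $o_i\in\mathbb R^q$ with $\sum_io_i=0$, and give agent $i$ the data $p^i=p+o_i$, where $p\in P$. The problem

$$\min\ \sum_{i=1}^n\Big(\tfrac12\|x_i-p^i\|^2+g^\circ(x_i)\Big)\quad\text{s.t.}\quad x_1=\dots=x_n \tag{20}$$

has the solution $x_i=\Phi(p)$, where $\Phi=\mathrm{prox}_{g^\circ}$. The distributed algorithm of [1] has $2nq$ states and takes the form

$$\dot x_i=y_i-x_i,\qquad \dot\lambda=Ly,\qquad y_i=\Phi\big(p^i-(L\lambda)_i\big). \tag{21}$$

*Corollary 4.1:* Algorithm (21) reaches accuracy $\epsilon$ in time $O(\log(1/\epsilon))$ from every bounded set. In contrast, consider a network algorithm that satisfies Definition 3.1, with the estimate of one agent as its output. For almost every $p\in P$, its settling time from any bounded neighborhood of a solution equilibrium

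(i) is $\Omega(\epsilon^{-(k-2n)})$ if the algorithm has $2nq$ states, is speed-bounded, and is $C^k$ with $k>2n$;

(ii) grows faster than every power of $1/\epsilon$ if the algorithm is $C^\infty$.

*Proof:* Choose $\lambda^*$ with $(L\lambda^*)_i=o_i$ and $\sum_i\lambda_i^*=\sum_i\lambda_i(0)$. Put $y^*=\mathbf 1_n\otimes\Phi(p)$, so that $Ly^*=0$. The difference quotients of each $\phi_i$ are at least $1/4$. Hence

$$\frac12\frac{\mathrm d}{\mathrm dt}\|\lambda-\lambda^*\|^2=\big(L(\lambda-\lambda^*)\big)^{\mathrm T}(y-y^*)\le-\frac14\|L(\lambda-\lambda^*)\|^2 .$$

The vector $\lambda-\lambda^*$ stays orthogonal to $\ker L$, so it decays exponentially. The same then holds for $y-y^*$ and $x-y^*$.

A network algorithm as in the statement is an algorithm for (2) with $g=g^\circ$. Claims (i) and (ii) follow from Theorem 3.1(ii) and Corollary 3.1. ■

## V. Conclusion

For general convex $g$, the Lipschitz regularity of the proximal flow with derivative feedback cannot be raised to high order without a loss of speed. We proved this for autonomous algorithms that have a solution equilibrium and are jointly smooth in the state and the data. For speed-bounded $C^k$ algorithms with $q\le d<kq$ states, the optimal exponent of $1/\epsilon$ on problem (2) is $k-d/q+O(1)$. For the function $g^\circ$, no $C^\infty$ algorithm in this model has a polynomial rate, even without the speed condition. The additive constant in Corollary 3.2 remains open, as does the dependence on $q$ when the speed condition is dropped.
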